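# What Survives Zero-Filling: Wavelet Variances of Gappy Non-Stationary Geodetic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet moment regression estimates the noise of a geodetic time series from the Haar wavelet variances of least-squares residuals, with zeros written into the gaps. We ask how much these statistics reveal about non-stationary noise. We consider a fixed trajectory model, Markov gaps with a positive missing fraction, and a Gaussian sum of power-law components whose largest spectral index lies in $(1,2]$. Apart from two confounded cases, we determine up to logarithmic factors the minimax rate for every amplitude, over all estimators that use the gap pattern and the wavelet variances at scales up to half the record length. For a random walk the rate is $n^{-1/4}$ if no offset is fitted, and no polynomial rate is possible otherwise. White, flicker and Matérn noise accompanying a random walk cannot even be detected. We also show that, under its standard weights and with the other noise parameters bounded, the existing estimator of the random walk variance has a random limit. A linear-time modification of the statistics restores the rate $n^{-1/2}$ for all amplitudes when the spectral indices are known.

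*Keywords:* Wavelet Variance, Missing Data, Minimax Rates, Power-Law Noise, Model Selection, GNSS Time Series

## 1 Introduction

Velocities of Global Navigation Satellite System (GNSS) stations are a primary measurement of crustal deformation. Their uncertainty is governed by the low-frequency noise in daily positions, which is commonly described by sums of white, flicker and random walk components. Likelihood methods for such models are costly on long records with gaps.

Voirol et al. (2026) address this cost with Wavelet Moment Regression (WAMORE). The method fits the trajectory by least squares, sets missing residuals to zero, and compresses the series into about $\log_2 n$ values of the Wavelet Variance (WV). The noise estimates, standard errors and selected noise model are all functions of these values and of the gap pattern. The supporting consistency theory assumes stationary errors, whereas three of the six candidate models in their North American analysis contain a random walk.

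This raises the question of what the compressed data can reveal about non-stationary noise, however they are processed. Each gap creates a jump as large as the current residual, and the residuals grow with the record length. Adjusting the theoretical WV for missingness accounts for the mean effect of these jumps, but not for their randomness.

**Contributions**: For Gaussian noise with a dominant power-law component of index $\kappa\in(1,2]$, and for the designs and Markov gaps of Section 2, we obtain the following results.

1. We find the *minimax rate of each amplitude*, up to logarithms, among all functions of the zero-filled WV and the gap pattern. There are two exceptions, for which we prove stronger lower bounds: independent gaps imitate white noise, and fitted offsets imitate a random walk (Theorem 1).
2. We derive the *limit laws of the WAMORE random walk variance and velocity statistic*, under standard weights and with the other noise parameters bounded. The variance estimator is inconsistent, and neither limit depends on the missing fraction (Theorem 2).
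3. We show that *no selection criterion* based on these statistics can separate the three candidate models that contain a random walk (Theorem 3).
4. We give a *linear-time correction* with rate $n^{-1/2}$ for known spectral indices. The loss is therefore caused by the statistics and not by the missing observations (Proposition 2).

**Organization**: Section 2 gives the model and reviews related work. Section 3 presents the minimax rates and their consequences for inference and model selection. Section 4 describes the correction and Section 5 concludes. All proofs are in the appendices.

## 2 Geodetic Time Series Model

We consider $\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon\in\mathbb R^n$, where $Y_t$ is observed if and only if $Z_t=1$.

**Assumption 1 (Design):** *The $p$ columns of $\mathbf X$ consist of:*

- *the values at $t/n$ of linearly independent Lipschitz functions on $[0,1]$, including $1$ and $u\mapsto u$;*
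- *$r\ge0$ offsets $\mathbb 1\{t\ge nu_i\}$, with $0<u_1<\dots<u_r<1$;*
- *possibly, pairs $\cos(\omega_it),\sin(\omega_it)$ with distinct $\omega_i\in(0,\pi)$.*

*The functions, the $u_i$ and the $\omega_i$ do not depend on $n$.*

We call the first two groups *slow*. The first can include post-seismic relaxations expressed in rescaled time.

**Assumption 2 (Missingness):** *$\mathbf Z$ is a stationary Markov chain independent of $\boldsymbol\varepsilon$. At each step it repeats its value with probability $\rho\in[0,1)$, and is otherwise redrawn from a Bernoulli law with mean $\mu\in(0,1)$.*

We write $\boldsymbol\vartheta=(\mu,\rho)$, $v=\mu(1-\mu)$, $m(h)=\mathbb E Z_0Z_h=\mu^2+v\rho^{|h|}$ and $\mathbf D=\operatorname{diag}(\mathbf Z)$.

A *contrast* is a vector $x$ with zero sum, and $\hat x(\omega)=\sum_tx_te^{-it\omega}$. Power-law noise $S^{(\alpha)}$ of index $\alpha\in[0,2]$ is centred Gaussian, with
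$$\operatorname{var}(x^{\rm T}S^{(\alpha)})=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat x(\omega)|^2\,|2\sin(\omega/2)|^{-\alpha}\,d\omega$$
for all contrasts. The indices $0$, $1$ and $2$ give white noise, flicker noise and the random walk. Only contrasts matter, since the design contains an intercept.

**Assumption 3 (Noise):** *$\boldsymbol\varepsilon=\sum_{k=1}^q\sqrt{\gamma_k}\,S^{(\alpha_k)}$, with independent components, $0\le\alpha_1<\dots<\alpha_q=\kappa$ and $1<\kappa\le2$. The amplitudes lie in $\boldsymbol\Gamma=[\underline\gamma,\overline\gamma]^q$, where $0<\underline\gamma<\overline\gamma<\infty$.*

More generally, a centred Gaussian noise $N$ has *order* $\alpha\in[0,2]$ if $\operatorname{var}(x^{\rm T}N)\le C\int_{-\pi}^\pi|\hat x|^2|\omega|^{-\alpha}d\omega$ for all contrasts, with $C$ independent of $n$. White noise, Matérn noise, stationary power-law noise, and flicker noise (whether or not started at a finite time) all have order $1$.

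Let $L_j=2^j$ and $M_j=n-L_j+1$. The Haar filter at scale $j$ has $L_j/2$ weights $1/L_j$ followed by $L_j/2$ weights $-1/L_j$. Let $a_j(h)$ be its autocorrelation sequence and $\mathbf B_j$ the $M_j\times n$ matrix that applies it at times $L_j,\dots,n$. The statistics under study are
$$\hat{\boldsymbol\beta}=(\mathbf X^{\rm T}\mathbf D\mathbf X)^{-1}\mathbf X^{\rm T}\mathbf D\mathbf Y,\qquad \hat{\boldsymbol\varepsilon}=\mathbf Y-\mathbf X\hat{\boldsymbol\beta},\qquad \hat\nu_j=\frac{|\mathbf B_j\mathbf D\hat{\boldsymbol\varepsilon}|^2}{M_j},$$
for $1\le j\le J=\lfloor\log_2n\rfloor-1$. Their definition when $\mathbf X^{\rm T}\mathbf D\mathbf X$ is singular is immaterial.

### 2.1 Existing Methodologies

WAMORE builds on the wavelet moment estimator of Guerrier et al. (2013) and its regression version (Cucci et al., 2023). Zero-filling goes back to Parzen (1963), and Guillaumin et al. (2017) study spectral estimation for modulated stationary series. Burke et al. (2026) find, through Fisher-matrix and numerical calculations for stationary gravitational-wave noise, that a leakage-corrected Whittle likelihood loses much precision when gaps are frequent. These works analyse particular estimators. To our knowledge, no lower bound over all functions of the zero-filled WV was available.

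Mondal and Percival (2010) avoid zero-filling with a semivariogram-type WV estimator for series with stationary increments (see also Galleani and Sesia, 2019). Our correction is a variant of their idea.

The exponent $-1/(2\kappa)$ that we obtain for the dominant component is familiar from Brownian and fractional Brownian motion observed with additive errors (Gloter and Jacod, 2001; Gloter and Hoffmann, 2007). There the lower bound comes from the likelihood of the data. Here the data allow the rate $n^{-1/2}$, so the bound must be proved for the joint law of a growing number of quadratic forms. We use Gaussian integration by parts, a standard route to total variation bounds (Nourdin and Poly, 2013; Bally et al., 2020). The main new step is the non-degeneracy that this route requires (Lemma 4).

Finally, Williams (2003) showed that *undetected* offsets can mimic a random walk. The confounding below concerns known offsets, and is produced by fitting them.

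## 3 Information in the Zero-Filled Wavelet Variance

### 3.1 Minimax Rates

Define
$$\lambda_j=v\sum_ha_j(h)\rho^{|h|},\qquad \psi_j(\alpha)=-\frac12\sum_ha_j(h)\,m(h)\,\mathbb E\big(S^{(\alpha)}_h-S^{(\alpha)}_0\big)^2,\qquad s_j=\frac{L_j^\kappa+n^{\kappa-1}}{\sqrt{nL_j}}.$$
Thus $\lambda_j$ is the WV of the gap process. Let $\Lambda_n=|\hat{\boldsymbol\varepsilon}|^2/n$ and $\Pi_n=|\hat{\boldsymbol\beta}_{\rm off}-\boldsymbol\beta_{\rm off}|^2/n$, where $\boldsymbol\beta_{\rm off}$ collects the offset coefficients.

**Proposition 1:** *Under Assumptions 1–3,*
$$\hat\nu_j=\lambda_j\Lambda_n+\psi_j(2)\,\Pi_n+\sum_{k=1}^q\gamma_k\psi_j(\alpha_k)+R_j,\tag{1}$$
*where $\mathbb E[R_j^2\mathbb 1_{\mathcal G}]\le Cs_j^2$ uniformly in $j\le J$ and $\boldsymbol\gamma\in\boldsymbol\Gamma$, for an event $\mathcal G$ of probability $1-O(n^{-1})$.*

The leakage level $\Lambda_n$ is random and of order $n^{\kappa-1}$. Its term dominates below the scale $L_*=n^{1-1/\kappa}$. A linear combination of scales can remove that term, but the errors $R_j$ remain. The next theorem shows that nonlinear processing of all scales, even with the whole gap pattern, gains at most logarithmic factors.

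Let
$$\mathcal R_{n,k}=\inf_{\tilde\gamma}\sup_{\boldsymbol\gamma\in\boldsymbol\Gamma}\mathbb E|\tilde\gamma-\gamma_k|,\qquad e(\alpha)=\kappa-\frac32-\Big(\alpha-\frac12\Big)_+\Big(1-\frac1\kappa\Big).$$
The infimum is over all measurable functions of $(\hat{\boldsymbol\nu},\mathbf Z)$, which may depend on $\mathbf X$, $\boldsymbol\vartheta$ and the indices. We single out two cases:

- **(W)** $\alpha_k=0$ and $\rho=0$;
- **(R)** $\alpha_k=2$ and $r\ge1$.

**Theorem 1 (Minimax Rates):** *Under Assumptions 1–3, there is a constant $C$ such that the following hold for large $n$.*

1. *If $e(\alpha_k)\le0$ and neither (W) nor (R) holds, then*
$$(\log n)^{-C}\,n^{e(\alpha_k)}\le\mathcal R_{n,k}\le C\,n^{e(\alpha_k)}.$$
2. *If $e(\alpha_k)>0$ or (W) holds, then $\mathcal R_{n,k}\to(\overline\gamma-\underline\gamma)/2$, the risk attained without data.*
3. *If (R) holds, then $\mathcal R_{n,k}\ge(\log n)^{-C}$.*

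The dominant amplitude has exponent $e(\kappa)=-1/(2\kappa)$, which is $-1/4$ for a random walk without offsets. With $\rho>0$, the white noise risk tends to zero exactly when $\kappa<3/2$. In the presence of a random walk, the risk for a weaker component tends to zero exactly when its index exceeds $3/2$.

### 3.2 Inference

We now turn to the WAMORE estimator itself, with $\kappa=2$. The fitted covariance is $\boldsymbol\Sigma(g,\theta)=g\boldsymbol\Sigma_{\rm RW}+\boldsymbol\Sigma_0(\theta)$, where $g\ge0$ and $\boldsymbol\Sigma_{\rm RW}=(\min(s,t))_{s,t}$. We assume that, uniformly in $\theta$, $\boldsymbol\Sigma_0(\theta)$ is the covariance of a noise of order $1$ and has diagonal entries $O(n)$. This covers the remaining components of the candidate models when their parameters range over a compact set, as in the theory of Voirol et al.

Let $\mathbf A_j=\mathbf B_j^{\rm T}\mathbf B_j/M_j$ and $\mathbf R=\mathbf I-\mathbf X(\mathbf X^{\rm T}\mathbf X)^{-1}\mathbf X^{\rm T}$. Let $\hat{\mathbf m}=(m(s-t))_{s,t}$ be evaluated at a $\sqrt n$-consistent estimator $\hat{\boldsymbol\vartheta}\in(0,1)\times[0,1)$. WAMORE uses
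$$\nu_j(g,\theta)=\operatorname{tr}\big[\mathbf A_j\{\hat{\mathbf m}\odot(\mathbf R\boldsymbol\Sigma\mathbf R)\}\big],\qquad \hat V_{jl}=2\operatorname{tr}\big[\mathbf A_j(\hat{\mathbf m}\odot\boldsymbol\Sigma)\mathbf A_l(\hat{\mathbf m}\odot\boldsymbol\Sigma)\big],$$
$$\hat{\boldsymbol\Phi}=\hat\mu^{-2}(\mathbf X^{\rm T}\mathbf X)^{-1}\mathbf X^{\rm T}(\hat{\mathbf m}\odot\boldsymbol\Sigma)\mathbf X(\mathbf X^{\rm T}\mathbf X)^{-1}.$$
We take these expressions to be evaluated exactly, without the numerical shortcuts of the software.

Let $(\hat g,\hat\theta)$ minimise $\|\hat{\boldsymbol\nu}-\boldsymbol\nu(g,\theta)\|^2_{\boldsymbol\Omega}$ on the first $J'\le J$ scales. Let $t_n$ be the error of the estimated velocity divided by its standard error from $\hat{\boldsymbol\Phi}$ at $(\hat g,\hat\theta)$.

To describe the limit, project a standard Brownian motion $W$ on the slow regressors in $L^2[0,1]$. Let $Q$ be the squared norm of the residual, and $\zeta$ the coefficient of $u\mapsto u$ divided by its standard deviation.

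**Theorem 2 (Limit of WAMORE):** *Let Assumptions 1 and 2 hold and let $\boldsymbol\varepsilon=\sqrt\gamma\,S^{(2)}+N$, with $\gamma>0$ and $N$ independent of $S^{(2)}$ and of order $1$. If $(s_j\Omega_{jl}s_l)_{j,l}$ is positive definite with condition number $o_p(\sqrt n)$, then*
$$\Big(\frac{\hat g}{\gamma},\,t_n\Big)\xrightarrow{\mathcal D}\Big(\frac{Q}{\mathbb EQ},\,\frac{\zeta}{\sqrt{Q/\mathbb EQ}}\Big).$$
*The condition holds if $J'$ is fixed and $\boldsymbol\Omega$ converges in probability to a positive-definite matrix. For any $J'\le J$, it holds if $\boldsymbol\Omega$ is the inverse of $\hat{\mathbf V}$ or of its diagonal, evaluated at a preliminary estimate with $\tilde g+1/\tilde g=O_p(1)$.*

**Remark 1:** For a design with only an intercept, a trend and harmonics, $\mathbb EQ=1/15$, and the limit is a functional known from spurious trend regression (Durlauf and Phillips, 1988). Appendix A.6 expresses the limiting rejection probability as a single integral. Numerically, it is about $8.8\%$ at nominal level $5\%$ and about $3.2\%$ at nominal level $1\%$, for every positive missing fraction.

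**Remark 2:** The limit is driven by the random walk's contribution to $\Lambda_n$, whose mean is about $\gamma n/15$ in that design. It need not describe records for which this is small relative to the variance of the other noise. Theorem 2 therefore conflicts neither with the stationary theory of Voirol et al. nor with their finite-sample simulations.

### 3.3 Model Selection

**Theorem 3 (Indistinguishable Models):** *Let Assumptions 1 and 2 hold and fix $\gamma>0$. Let $N$ and $N'$ be independent of $S^{(2)}$ and have order $\alpha<3/2$. The total variation distance between the laws of $(\hat{\boldsymbol\nu},\mathbf Z)$ under $\sqrt\gamma\,S^{(2)}+N$ and under $\sqrt\gamma\,S^{(2)}+N'$ tends to zero.*

The three candidate models with a random walk differ only in whether they contain flicker, stationary power-law or Matérn noise. For a given random walk variance, every rule based on $(\hat{\boldsymbol\nu},\mathbf Z)$ thus has asymptotically the same selection probabilities under all three, and under the pure random walk. Changing the penalty or the weights cannot help.

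## 4 A Corrected Wavelet Variance

Both unwanted terms in (1) can be avoided before the data are compressed. Step 1 below prevents large errors in the fitted offsets. Step 2 computes the semivariogram form of Mondal and Percival (2010) by three Haar transforms, leaving the adjustment for pair frequencies to $\psi_j$.

**Algorithm 1 (Corrected Wavelet Moments)**

1. For consecutive observed epochs $t_i<t_{i+1}$, regress $(Y_{t_{i+1}}-Y_{t_i})/\sqrt{t_{i+1}-t_i}$ on the same transform of the rows of $\mathbf X$. For any least-squares solution $\check{\boldsymbol\beta}$, set $\check{\boldsymbol\varepsilon}=\mathbf Y-\mathbf X\check{\boldsymbol\beta}$.
2. For $j\le j_0$, compute $\check\nu_j=M_j^{-1}\big\{|\mathbf B_j\mathbf D\check{\boldsymbol\varepsilon}|^2-\langle\mathbf B_j\mathbf Z,\,\mathbf B_j\mathbf D(\check{\boldsymbol\varepsilon}\odot\check{\boldsymbol\varepsilon})\rangle\big\}$.
3. Obtain $\check{\boldsymbol\gamma}$ by regressing $\check\nu_j$ on $\psi_j(\alpha_1),\dots,\psi_j(\alpha_q)$, evaluated at $\hat{\boldsymbol\vartheta}$.

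**Proposition 2:** *Under Assumptions 1–3 with known indices, and for every sufficiently large fixed $j_0$, Algorithm 1 takes $O(n)$ operations and $\check{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(n^{-1/2})$. If $\kappa=2$ and all other indices are at most $1$, evaluating $\hat{\boldsymbol\Phi}$ at $\check{\boldsymbol\gamma}$ makes $t_n$ asymptotically standard normal.*

## 5 Conclusion

Under power-law noise of index in $(1,2]$, the zero-filled WV loses a polynomial factor in precision and can erase weaker components altogether. The loss occurs when the statistics are formed, and it can be avoided at the same order of computational cost. Our results are asymptotic, with fixed amplitudes, and we have not assessed their size on station data. The logarithmic factors in Theorem 1 remain open, as does the existence of a slowly consistent estimator in case (R).

## Appendices

The appendices are arranged as follows:

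1. notation and two auxiliary lemmas (A.1 and A.2);
2. the expansion of the WV and its non-degeneracy (A.3 and A.4);
3. the proofs of Theorems 1 and 3 (A.5), Theorem 2 (A.6) and Proposition 2 (A.7).

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. The relations $a\lesssim b$ and $a\lessapprox b$ mean $a\le Cb$ and $a\le(\log n)^Cb$ for large $n$, with $C$ independent of $n$ and of the scale. Set $\eta_t=Z_t-\mu$ and $(\Delta_hx)_t=x_{t+h}-x_t$.

**Scales.** Let $H=(\kappa-1)/2$ and $\Xi_j=L_j^\kappa+n^{2H}$, and define $J_1$ by $L_*\le L_{J_1}<2L_*$. Then $L_{J_1}<2\sqrt n$ and
$$s_j\asymp n^{2H-1/2}L_j^{-1/2}\ \ (j\le J_1),\qquad s_j\asymp n^{-1/2}L_j^{\kappa-1/2}\ \ (j\ge J_1),\qquad n^{2H-1}L_j^2\le\Xi_j.\tag{2}$$

**Filters.** The Haar filter has squared gain $\lesssim\min\{(L_j\omega)^2,(L_j\omega)^{-2}\}$, and
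$$a_j=\phi_{j-1}-\phi_j,\qquad \phi_i(h)=L_i^{-2}(L_i-|h|)_+.\tag{3}$$
The matrix $\mathbf G=\mathbf B_j^{\rm T}\mathbf B_j$ has zero row sums and $|G_{st}|\le L_j^{-1}\mathbb 1\{|s-t|<L_j\}$. Moreover $\sum_sG_{s,s+h}=M_ja_j(h)$, and $G_{st}=a_j(s-t)$ when $L_j\le s\le M_j$. The spectral density of $\eta$ is bounded above and away from zero, so $\lambda_j\asymp1/L_j$.

**Bilinear forms.** Define
$$\mathcal T_j[x,y]=\frac1n\langle\mathbf B_j\mathbf Dx,\mathbf B_j\mathbf Dy\rangle,\qquad \mathcal D_j[x,y]=-\frac1{2n}\sum_{s,t}G_{st}\,m(s-t)(x_s-x_t)(y_s-y_t).$$
Since $\mathbf G$ has zero row sums,
$$\mathcal D_j[x,y]=\frac{\mu^2}n\langle\mathbf B_jx,\mathbf B_jy\rangle-\frac vn\sum_{h\ge1}\rho^h\sum_sG_{s,s+h}(\Delta_hx)_s(\Delta_hy)_s.\tag{4}$$
For deterministic $x$ and $y$,
$$\mathbb E\mathcal T_j[x,y]=\frac1n\sum_s\lambda_{j,s}x_sy_s+\mathcal D_j[x,y],\qquad\lambda_{j,s}=v\sum_tG_{st}\rho^{|s-t|}.\tag{5}$$
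Here $|\lambda_{j,s}|\lesssim1/L_j$, and $\lambda_{j,s}=\lambda_j$ for $L_j\le s\le M_j$.

**Distance from low rank.** Let $\tau_k(\mathbf M)$ be the Frobenius distance from $\mathbf M$ to the matrices of rank at most $k$. It is 1-Lipschitz in Frobenius norm and satisfies $\tau_k(\mathbf{AMB})\le\|\mathbf A\|_{\rm op}\|\mathbf B\|_{\rm op}\tau_k(\mathbf M)$. Also $\tau_{k+l}(\mathbf M+\mathbf M')\le\tau_k(\mathbf M)$ if $\mathbf M'$ has rank at most $l$.

### A.2 Auxiliary Results

We use three standard facts.

- Martingale differences satisfy $\|\sum d_t\|_\ell^2\le C_\ell\sum\|d_t\|_\ell^2$ for $\ell\ge2$ (Burkholder, 1973).
- Polynomials $P$ of degree at most two in a standard Gaussian vector $\xi$ satisfy $\|P\|_\ell\le C_\ell\|P\|_2$ (Nualart, 2006, Section 1.4).
- For a smooth vector field $U$ that grows polynomially together with its derivative, $\mathbb E(\xi^{\rm T}U-\operatorname{div}U)^2\le\mathbb E|U|^2+\mathbb E\|\nabla U\|_F^2$ (Nualart, 2006, Proposition 1.3.1).

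**Lemma 1:** *Under Assumption 2 the following hold.*

*(a) For each $\ell\ge2$, $\|w^{\rm T}\eta\|_\ell\lesssim|w|$ and $\|\eta^{\rm T}\mathbf W\eta-\mathbb E\eta^{\rm T}\mathbf W\eta\|_\ell\lesssim\|\mathbf W\|_F$.*

*(b) If $P$ equals $\sum_{s<t}p_{st}Z_sZ_t$ plus an affine function, then $\operatorname{var}P\gtrsim\sum p_{st}^2$ and $\|P\|_4\lesssim\|P\|_2$.*

*(c) Functions of $(Z_s)_{s\le t}$ and of $(Z_s)_{s\ge t+h}$ have correlation at most $\rho^h$ in absolute value.*

*Proof.* (a) Write $\eta_t=\sum_{i\ge0}\rho^ie_{t-i}$, where the $e_t=\eta_t-\rho\eta_{t-1}$ are bounded martingale differences. This linear map has bounded operator norm, so it suffices to treat forms in $e$. Apply Burkholder's inequality once to a linear form, and twice to the off-diagonal part of a quadratic form. For the diagonal part, $e_t^2-\mathbb Ee_t^2$ is a bounded martingale difference plus a multiple of $\eta_{t-1}$.

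(b) Condition on the $Z_t$ in one residue class modulo 3. The remaining adjacent pairs are independent, and each takes its four values with probabilities bounded away from zero. Consider the orthogonal (Hoeffding) decomposition of $P$ over these pairs. The term of a single pair $(t,t+1)$ has variance $\gtrsim p_{t,t+1}^2$. The interaction of two pairs has variance at least a constant times the sum of the four $p_{st}^2$ joining them. Every $\{s,t\}$ avoids some residue class, so averaging over the three classes gives the first claim.

Now write $P$ as a constant plus $\sum_{s<t}p_{st}\eta_s\eta_t+w^{\rm T}\eta$. By (a) and the first claim, the centred quadratic part has $L^4$ norm $\lesssim\|P\|_2$. Hence $|w|\lesssim\|w^{\rm T}\eta\|_2\lesssim\|P\|_2$, and (a) gives the second claim.

(c) By the Markov property it suffices to consider functions of $Z_t$ and of $Z_{t+h}$, which are affine. ∎

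**Lemma 2:** *Let $\xi$ be standard Gaussian in any dimension. Let $\Psi=(F,y)\in\mathbb R^{J+r}$, where, up to additive constants, $F_j=\xi^{\rm T}\mathbf P_j\xi$ with $\mathbf P_j$ symmetric and $y=\mathbf K\xi$. Suppose that, for some $A\ge1$ and all $a,a'$,*
$$\|\mathbf P_j\|_F\le A,\qquad\tau_{J^2}\Big(\sum_ja_j\mathbf P_j\Big)\ge|a|/A,\qquad|\mathbf K^{\rm T}a'|\ge|a'|/A.$$
*Let $\Psi'$ have the same form, with every coordinate of $\Psi'-\Psi$ of $L^2$ norm at most $\delta$. Then $d_{\rm TV}(\Psi,\Psi')\le(AJ)^C\delta$ for $J\ge C$, where $C$ depends only on $r$.*

*Proof.* We first show that
$$\mathbb P\{|\mathbf M\xi|\le x\,\tau_k(\mathbf M)\}\le(2x)^k\quad\text{if }\tau_k(\mathbf M)>0.\tag{6}$$
Group the decreasing singular values $\varsigma_l$ of $\mathbf M$ in blocks of $k$. Since $k\sum_{i\ge1}\varsigma_{ik}^2\ge\tau_k^2$, we have $|\mathbf M\xi|^2\ge(\tau_k^2/k)\sum_iw_i\chi^2_{k,i}$, with independent chi-square variables and nonnegative weights summing to one. This sum has Laplace transform at most $(1+2u)^{-k/2}$. Markov's inequality with $u=1/(2x^2)$ gives (6).

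We may assume $\delta\le1/(2AJ)$. With $E=\Psi'-\Psi$, each $\Psi_u=\Psi+uE$, $0\le u\le1$, then satisfies the hypotheses with $2A$. Fix $u$, and let $\mathbf P_j$ and $\mathbf K$ now refer to $\Psi_u$. Let $\mathbf O$ be the projection on $\ker\mathbf K$, and put
$$\Theta^2=\sum_j|\mathbf P_j\xi|^2,\qquad\sigma_0=\min_{|a|=1}\Big|\mathbf O\sum_ja_j\mathbf P_j\xi\Big|.$$
We have $\|\Theta\|_{40}\lesssim AJ$. An $x^3$-net of the unit sphere and (6) give, for $x\le1/(8A)$ and large $J$,
$$\mathbb P(\sigma_0\le x^2)\le\mathbb P(\Theta>1/x)+(3x^{-3})^J(8Ax^2)^{J^2-r}\lesssim(AJx)^{40}.$$
Thus $\|1/\sigma_0\|_{16}\lesssim(AJ)^2$.

Let $\sigma$ be the smallest singular value of the Jacobian $\mathcal J$ of $\Psi_u$. For $z=\mathcal J^{\rm T}(a,a')$, projection by $\mathbf O$ gives $|a|\le|z|/(2\sigma_0)$. It follows that $|a'|\le2A(|z|+2\Theta|a|)$. Hence $\|1/\sigma\|_8\le(AJ)^C$.

Set $U=\mathcal J^{\rm T}(\mathcal J\mathcal J^{\rm T}+\epsilon\mathbf I)^{-1}E$. Differentiation gives, uniformly in $\epsilon>0$,
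$$|U|\le|E|/\sigma,\qquad\|\nabla U\|_F\lesssim AJ|E|/\sigma^2+\|\nabla E\|_F/\sigma.$$
Both have $L^2$ norm at most $(AJ)^C\delta$. For smooth compactly supported $\varphi$ with $|\varphi|\le1$, integration by parts yields
$$\big|\mathbb E\nabla\varphi(\Psi_u)^{\rm T}\mathcal JU\big|=\big|\mathbb E\varphi(\Psi_u)(\xi^{\rm T}U-\operatorname{div}U)\big|\le(AJ)^C\delta.$$
As $\epsilon\to0$, the left side tends to $|\frac d{du}\mathbb E\varphi(\Psi_u)|$ by dominated convergence. Integrating over $u$ completes the proof. ∎

### A.3 Expansion of the WV

Call a centred Gaussian noise *admissible* if
$$\operatorname{var}(x^{\rm T}\boldsymbol\varepsilon)\lesssim\int_{-\pi}^\pi|\hat x|^2\big(|\omega|^{-\kappa}+n^{2H}\big)d\omega$$
for all contrasts. We subtract $\varepsilon_1$ from every entry, which leaves the residuals unchanged. Admissibility and the bound on the gain give
$$\mathbb E\varepsilon_t^2\lesssim n^{2H},\quad \mathbb E(\mathbf B_j\boldsymbol\varepsilon)_t^2\lesssim\frac{\Xi_j}{L_j},\quad\|\operatorname{var}(\mathbf B_j\boldsymbol\varepsilon)\|_{\rm op}\lesssim\Xi_j,\quad\|\operatorname{var}(\Delta_h\boldsymbol\varepsilon)\|_{\rm op}\lesssim h^2n^{2H}.\tag{7}$$
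Put $\bar D_j(\boldsymbol\varepsilon)=\mathbb E\mathcal D_j[\boldsymbol\varepsilon,\boldsymbol\varepsilon]$. By (4), $|\bar D_j|\lesssim\Xi_j/L_j$ for admissible noise, and $|\bar D_j|\lesssim L_j^{\alpha-1}$ for noise of order $\alpha$. Also $\bar D_j(S^{(\alpha)})=(M_j/n)\psi_j(\alpha)$.

By Assumption 1, $\mathbf X^{\rm T}\mathbf X/n=\mathbf C+O(1/n)$, where $\mathbf C$ is positive definite and block diagonal with respect to slow and harmonic columns. By Lemma 1(a), $\mathbf X^{\rm T}\mathbf D\mathbf X/n-\mu\mathbf C$ is $O(n^{-1/2})$ in every $L^\ell$. Let $\mathcal G$ be the event that $\mathbf X^{\rm T}\mathbf D\mathbf X/n\succeq\mu\mathbf C/2$, so that $\mathbb P(\mathcal G^c)=O(1/n)$. Outside $\mathcal G$ we redefine $\hat{\boldsymbol\beta}-\boldsymbol\beta$ as zero, which affects none of the conclusions.

**Lemma 3:** *Let $\boldsymbol\varepsilon$ be admissible and $T_j=\mathcal T_j[\hat{\boldsymbol\varepsilon},\hat{\boldsymbol\varepsilon}]=(M_j/n)\hat\nu_j$. Then, locally uniformly in $\boldsymbol\vartheta$,*
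$$\big\|T_j-\lambda_j\Lambda_n-\psi_j(2)\Pi_n-\bar D_j(\boldsymbol\varepsilon)\big\|_2\lesssim s_j,\qquad\|\Lambda_n\|_2\lesssim n^{2H},\qquad\|\Pi_n\|_2\lesssim n^{2H-1}.$$
*The same holds with $\hat\nu_j$ in place of $T_j$. It also holds if $\hat{\boldsymbol\beta}$ is the complete-data least-squares estimator.*

*Proof.* We drop the index $j$ from $L$, $\Xi$ and $\mathbf B$.

*Step 1: coefficients.* Each entry of $\mathbf X^{\rm T}\mathbf D\boldsymbol\varepsilon/n$ is $O(n^H)$ in every $L^\ell$. A harmonic entry is $O(n^{H-1/2})$. Indeed, Lemma 1(a) handles its part involving $\eta$, and summation by parts turns the rest into $n^{-1}$ times a sum of increments with bounded coefficients. By the normal equations and the block structure of $\mathbf C$, the slow and harmonic entries of $\hat{\boldsymbol\beta}-\boldsymbol\beta$ have these same orders. The complete-data case is identical.

Let $x^a$ be column $a$ multiplied by $n^H$ if it is slow, and by $n^{H-1/2}$ if it is harmonic. Then $\hat{\boldsymbol\varepsilon}=\boldsymbol\varepsilon-\sum_ab_ax^a$, where all moments of the $b_a$ are bounded. This proves the bounds on $\Lambda_n$ and $\Pi_n$. Direct calculation and (2) give
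$$|\Delta_hx^a|^2\lesssim h^2n^{2H},\qquad|\mathbf Bx^a|^2\lesssim n^{2H}L\le n\Xi/L.\tag{8}$$
If $x^a$ is not an offset, then also $|\mathbf Bx^a|^2\lesssim n^{2H}+n^{2H-1}L^2\lesssim\Xi$.

*Step 2: randomness of the gaps.* Let $x$ and $y$ each be $\boldsymbol\varepsilon$ or some $x^a$. They are independent of $\mathbf Z$ and satisfy, for each $\ell$,
$$\max_t\|x_t\|_\ell\lesssim n^H,\qquad\sum_t\|(\mathbf Bx)_t\|_\ell^2\lesssim n\Xi/L.\tag{9}$$
The second bound also holds for $\mathbf Gx$, because the absolute filter weights sum to one. The random part of $n\mathcal T_j[x,y]$, given $x$ and $y$, is
$$\mu\sum_t\eta_t\{x_t(\mathbf Gy)_t+y_t(\mathbf Gx)_t\}+\sum_{s,t}x_sG_{st}y_t\eta_s\eta_t.$$
Lemma 1(a), the bound $\|\mathbf G\|_F^2\le2n/L$, and (5) with its $O(L)$ boundary terms give
$$\big\|\mathcal T_j[x,y]-\lambda_j\langle x,y\rangle/n-\mathcal D_j[x,y]\big\|_4\lesssim\frac{n^H\sqrt{n\Xi/L}+n^{2H}\sqrt{n/L}+n^{2H}}n\lesssim s_j.\tag{10}$$

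*Step 3: the form $\mathcal D_j$.* We use (4). By (7) and (8), its second sum is $O(n^{2H-1/2}/L)=O(s_j)$ in $L^4$ for every pair from Step 2, after centring when $x=y=\boldsymbol\varepsilon$. For its first term there are three cases.

- For $x=y=\boldsymbol\varepsilon$, the inequality $\|\mathbf S\|_F^2\le\|\mathbf S\|_{\rm op}\operatorname{tr}\mathbf S$ for $\mathbf S=\operatorname{var}(\mathbf B\boldsymbol\varepsilon)$ gives
$$\operatorname{var}(|\mathbf B\boldsymbol\varepsilon|^2/n)\lesssim\Xi^2/(nL)=s_j^2.\tag{11}$$
- The centred Gaussian variable $\langle\mathbf B\boldsymbol\varepsilon,\mathbf Bx^a\rangle/n$ has standard deviation $\lesssim n^{-1}\Xi^{1/2}(n\Xi/L)^{1/2}=s_j$.
- By Cauchy–Schwarz, the same bound holds for $\langle\mathbf Bx^a,\mathbf Bx^{a'}\rangle/n$ unless both columns are offsets.

It remains to treat two offsets. If $L\le c_0n$ for a small constant $c_0$, all offsets are more than $2L$ from each other and from the endpoints. Exactly $|h|$ pairs at lag $h$ straddle an offset, so
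$$\mathcal D_j[x^a,x^{a'}]=\mathbb 1\{a=a'\}\,n^{2H-1}\psi_j(2).$$
If $L>c_0n$, both sides are $O(n^{2H})=O(s_j)$.

Bilinearity and Hölder's inequality now give the expansion. It implies $\|T_j\|_2\lesssim\Xi/L$, so $\|\hat\nu_j-T_j\|_2\lesssim\Xi/n\le s_j$. ∎

Proposition 1 follows, since $|\bar D_j(S^{(\alpha)})-\psi_j(\alpha)|\lesssim L_j^\alpha/n\le s_j$ for $\alpha\le\kappa$.

### A.4 Non-Degeneracy of the WV

Suppose that $\boldsymbol\varepsilon$ has an independent summand $\sigma S^{(\kappa)}$, with $\sigma$ bounded away from zero. Write $\boldsymbol\varepsilon$ as a linear function of a standard Gaussian vector $\xi$, one block of which generates $S^{(\kappa)}$. Given $\mathbf Z$, the statistics
$$T_j^\circ=T_j-\psi_j(2)\Pi_n,\qquad y=n^{-H}(\hat{\boldsymbol\beta}_{\rm off}-\boldsymbol\beta_{\rm off})$$
are respectively quadratic and linear forms in $\xi$. The next lemma shows that no combination of scales cancels their fluctuations.

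**Lemma 4:** *With probability tending to one, $\mathbf Z$ has the following properties. For all $c\in\mathbb R^J$, the symmetric matrix $\mathbf P_c$ of $\sum_jc_jT_j^\circ$ satisfies*
$$\max_j|c_j|s_j+n^{2H}\Big|\sum_jc_j\lambda_j\Big|\lessapprox\tau_{J^2}(\mathbf P_c).$$
*For all $a\in\mathbb R^r$, $\operatorname{var}(a^{\rm T}y\mid\mathbf Z)\gtrsim|a|^2$.*

*Proof.* Put $\tau=\tau_{J^2}(\mathbf P_c)$, $\mathcal T_c=\sum c_j\mathcal T_j$ and $d_i=c_{i+1}-c_i$, with $c_{J+1}=0$. We work on $\mathcal G$ and on further events that do not depend on $c$.

For a finitely supported sequence $u$ and a contrast $x$, Parseval's identity with the Cauchy–Schwarz and Hölder inequalities gives
$$\langle x,u\rangle^2\le\operatorname{var}(x^{\rm T}S^{(\kappa)})\,|u|^{2-\kappa}|\Delta_1u|^\kappa.$$
Hence there is a vector $\xi_u$, linear in $u$ and supported on the block of $S^{(\kappa)}$, that produces the path $S^{(\kappa)}=u$ up to a constant and satisfies
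$$|\xi_u|^2\le|u|^{2-\kappa}|\Delta_1u|^\kappa.\tag{12}$$

Call $(u_a)$ a *test family of width $w$* if the $u_a$ are supported on disjoint intervals of length $w$, with values $O(1)$ and increments $O(1/w)$. By (12), the map $x\mapsto\xi_{\sum x_au_a}$ has norm $O(w^{-H})$. The form $\xi_u^{\rm T}\mathbf P_c\xi_{u'}$ differs from $\sigma^2\mathcal T_c[u,u']$ by a form of rank at most $2p+r$, which accounts for the regression and for $\Pi_n$. For two test families we therefore have
$$\tau_{2J^2}\big((\mathcal T_c[u_a,u'_{a'}])_{a,a'}\big)\lesssim w^{-2H}\tau.\tag{13}$$

*Step 1: coarse scales.* By Lemma 1(a) with large $\ell$ and a union bound, we may assume that every interval in $[1,n]$ of length at least $L_*/(2J^4)$ has observed fraction at least $\mu/2$.

Fix $i\in[J_1,J]$, and set $L=L_i$ and $w=8\lfloor L/J^4\rfloor$. On an interval $I$ of length $w$, let $u_I$ be a unit-height tent on the left half minus a multiple of a unit-height tent on the right half. Choose the multiple so that $\sum_tZ_tu_{I,t}=0$. It is then of order one. The partial sums $U_I(t)=\sum_{s\le t}Z_su_{I,s}$ are nonnegative, vanish outside $I$, and are $\gtrsim w$ on the middle half of $I$. Furthermore,
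$$(\mathbf B_j\mathbf Du_I)_t=L_j^{-1}\{U_I(t)-2U_I(t-L_j/2)+U_I(t-L_j)\}.\tag{14}$$
Thus $\mathcal T_j[u_I,u_{I'}]=0$ unless the displacement from $I$ to $I'$ is within $w$ of $0$, $\pm L_j/2$ or $\pm L_j$.

Take consecutive intervals $I_a\subset[n/4,n/2]$, and let $u_a=u_{I_a}$ and $u_a'=u_{I_a+L}$. Each index $a$ interacts with only $O(J)$ other indices, over all scales. We can therefore retain $N_0\gtrsim n/(wJ)\gtrsim J^3$ indices for which every matrix $(\mathcal T_j[u_a,u'_{a'}])$ is diagonal.

Only $j=i$ and $j=i+1$ contribute to the diagonal. By (14), the overlap for $j=i$ lies in $I_a+L$ and has coefficient $L^{-2}$. For $j=i+1\le J$, the overlaps lie in $I_a+L$ and $I_a+2L$, each with coefficient $-2(2L)^{-2}$. All these sets lie in the respective range $[L_j,n]$. Consequently,
$$\mathcal T_c[u_a,u_a']=-\frac{d_i}{nL^2}\sum_tU_{I_a}(t-L)\,U_{I_a+L}(t),$$
and the sum is $\gtrsim w^3$. Now (13) gives $\sqrt{N_0}\,|d_i|\,w^{3+2H}/(nL^2)\lesssim\tau$. By (2), this is $|d_i|s_i\lessapprox\tau$. Since $|c_j|\le\sum_{i\ge j}|d_i|$, we obtain
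$$|d_j|s_j+|c_j|s_j\lessapprox\tau\qquad(j\ge J_1).\tag{15}$$

*Step 2: fine scales.* Take $K=(2J^2+1)J^5$ translates $u_1,\dots,u_K$ of a tent of height $n^H$ and width $w\asymp n/K$, placed in $[n/4,n/2]$ with gaps of length $w$. Put $\varpi=|u_1|^2/n\asymp n^{2H}/K$. These tents have increments $\lessapprox n^{H-1}$. They therefore satisfy (9) up to logarithmic factors, and
$$|\mathcal D_j[u_a,u_{a'}]|\lessapprox n^{2H-2}L_j^2\le s_j.\tag{16}$$
By (10), Markov's inequality and a union bound, we may assume that
$$\big|\mathcal T_j[u_a,u_{a'}]-\lambda_j\varpi\mathbb 1\{a=a'\}\big|\lessapprox s_j\qquad\text{for all }j,a,a'.$$
For $j\le J_1$ the off-diagonal entries vanish, because $L_j<w$. Together with (15), this shows that $(\mathcal T_c[u_a,u_{a'}])$ is within Frobenius distance $\lessapprox\tau$ of the diagonal matrix with entries
$$\Upsilon_a=\sum_{j\le J_1}c_j\mathcal T_j[u_a,u_a]+\varpi\sum_{j>J_1}c_j\lambda_j.$$
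Applying (13) to $(n^{-H}u_a)$ gives $\tau_{2J^2}(\operatorname{diag}\Upsilon)\lessapprox\tau$.

The $\Upsilon_a$ are translates of the polynomial $\Upsilon_1$ in $\mathbf Z$, which lies in the span of $1$ and the $\mathcal T_j[u_1,u_1]$, $j\le J_1$. Take an $L^2$-orthonormal basis of this span, and split the indices $a$ into $2J^2+1$ groups of size $J^5$. By Lemma 1(b) and (c), the empirical Gram matrix of the translated basis in each group has mean squared Frobenius distance $O(J^{-3})$ from the identity. With probability $1-O(1/J)$, all these matrices therefore have eigenvalues at least $1/2$.

On that event, for every $c$, each group contains an index with $\Upsilon_a^2\ge\frac12\mathbb E\Upsilon_1^2$, where the expectation is taken with $c$ held fixed. Hence
$$\|\Upsilon_1\|_2\lessapprox\tau.\tag{17}$$

Let $\chi(h)=n^{-1}\sum_{j\le J_1}c_ja_j(h)$. The coefficient of $Z_sZ_t$ in $\Upsilon_1$, for $s<t$, is $2u_{1,s}u_{1,t}\chi(t-s)$. Lemma 1(b) gives
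$$\operatorname{var}\Upsilon_1\gtrsim wn^{4H}\sum_{h\ge1}\chi(h)^2.$$
Let $1\le i<J_1$. By (3), on the integers of $[L_i/2,3L_i/2]$ the function $\chi$ is affine plus $d_i|h-L_i|/(2nL_i^2)$. By symmetry, the best affine approximation to $|h-L_i|$ there is a constant, and its squared error is $\gtrsim L_i^3$. Thus
$$\sum_{h\ge1}\chi(h)^2\gtrsim\frac{d_i^2}{n^2L_i}.\tag{18}$$
With (17) and (2), this gives $|d_i|s_i\lessapprox\tau$, which now holds for all $1\le i\le J$.

*Step 3: the leakage direction.* By (5), $\mathbb E\Upsilon_1=\varpi\sum_jc_j\lambda_j'$, where
$$\lambda_j'=\lambda_j+\mathbb 1\{j\le J_1\}\,\mathcal D_j[u_1,u_1]/\varpi.$$
By (16) and $L_{J_1}<2\sqrt n$, we have $\lambda_j'\asymp1/L_j$. By (17), $|\sum c_j\lambda_j'|\lessapprox\tau n^{-2H}\lesssim\tau/s_1$. Summation by parts gives
$$c_1\sum_j\lambda_j'=\sum_jc_j\lambda_j'-\sum_id_i\sum_{j>i}\lambda_j'.\tag{19}$$
Since $\sum_i(L_is_i)^{-1}\lesssim1/s_1$, we obtain $|c_1|s_1\lessapprox\tau$. For $j\le J_1$, the identity $c_j=c_1+\sum_{i<j}d_i$ and (2) then give $|c_j|s_j\lessapprox\tau$. Finally, by (16),
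$$\varpi\Big|\sum_jc_j\lambda_j\Big|\lessapprox|\mathbb E\Upsilon_1|+\sum_{j\le J_1}|c_j|s_j\lessapprox\tau.$$

*Step 4: offsets.* Choose compactly supported Lipschitz functions $\tilde x_1,\dots,\tilde x_r$ within $\epsilon$ of the offset functions in $L^2[0,1]$. Let $u_t=n^H\sum_ia_i\tilde x_i(t/n)$. By (12), $|\xi_u|\le C_\epsilon|a|$. On $\mathcal G$ the least-squares coefficient map has norm $O(n^{-1/2})$, so $a^{\rm T}y(\xi_u)\ge\sigma(1-C\epsilon)|a|^2$. A small fixed $\epsilon$ gives the last claim. ∎

### A.5 Minimax and Model Selection Properties

We change coordinates so that the leakage is confined to the first one:
$$F_1=\frac{T_1^\circ}{n^{2H}},\qquad F_j=\frac{T_j^\circ-(\lambda_j/\lambda_1)T_1^\circ}{s_j}\quad(j\ge2).$$
Then $\hat{\boldsymbol\nu}$ is a fixed function of $(F,y)$. Set $f_1=0$, and $f_j=\{\bar D_j-(\lambda_j/\lambda_1)\bar D_1\}/s_j$ for $j\ge2$. Since $\lambda_js_1\lesssim s_j$, Lemma 3 shows that, for admissible noise,
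$$\|F_j-f_j\|_2\lesssim1,\qquad\|y_i\|_2\lesssim1.\tag{20}$$
For $N$ of order $\alpha\le\kappa$, (2) gives
$$\max_j|f_j(N)|\lesssim\max_jL_j^{\alpha-1}/s_j\lesssim n^{-e(\alpha)}.\tag{21}$$

**Lemma 5:** *Let $\boldsymbol\varepsilon(x)=\boldsymbol\varepsilon^0+xN$, where $\boldsymbol\varepsilon^0$ has order $\kappa$ and $N$ is independent of it and has order $\alpha\le\kappa$. Let $x,x'\ge0$ be bounded, and suppose that $\boldsymbol\varepsilon(x)$ has a summand $\sigma S^{(\kappa)}$ as in Appendix A.4. The total variation distance between the laws of $(\hat{\boldsymbol\nu},\mathbf Z)$ at $x$ and $x'$ is at most $o(1)+(\log n)^C\delta$, where*
$$\delta=|x-x'|\,L_*^{-(\kappa-\alpha)/2}+|x^2-x'^2|\max_j|f_j(N)|.$$

*Proof.* Put $x_*=L_*^{(\kappa-\alpha)/2}$. Since $x_*^2|\omega|^{-\alpha}\le|\omega|^{-\kappa}+L_*^\kappa$ and $L_*^\kappa=n^{2H}$, the noise is admissible at $x=0$ and $x=\pm x_*$. The variable $F_j(x)-f_j(x)$ is a polynomial of degree two in $x$, and (20) holds at these three points. Its coefficients of $x$ and $x^2$ therefore have $L^2$ norms $O(1/x_*)$ and $O(1/x_*^2)$. The same argument applies to $y$.

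Since $f_j(x)=f_j(0)+x^2f_j(N)$, every coordinate of $(F,y)(x)-(F,y)(x')$ has $L^2$ norm $O(\delta)$. By Markov's inequality, with probability $1-o(1)$ this bound and (20) hold conditionally on $\mathbf Z$, for all coordinates, up to logarithmic factors. In particular, the matrix $\mathbf P_j$ of $F_j(x)$ satisfies $2\|\mathbf P_j\|_F^2=\operatorname{var}(F_j\mid\mathbf Z)\lessapprox1$.

If $\sum a_jF_j=\sum c_jT_j^\circ$, then $a_j=c_js_j$ for $j\ge2$ and $a_1=n^{2H}\sum c_j\lambda_j/\lambda_1$. Lemma 4 thus supplies the remaining hypotheses of Lemma 2, with $A\lessapprox1$. Apply that lemma conditionally and average over $\mathbf Z$. ∎

*Proof of Theorem 3.* Take $\kappa=2$, $\boldsymbol\varepsilon^0=\sqrt\gamma\,S^{(2)}$, $x=0$ and $x'=1$. Since $e(\alpha)>0$, (21) shows that $\delta$ is at most a negative power of $n$. Both laws are therefore within $o(1)$ of the law under the pure random walk. ∎

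*Proof of Theorem 1, lower bounds.* Two parameters that differ only in coordinate $k$ give
$$\mathcal R_{n,k}\ge\tfrac12|\gamma_k-\gamma_k'|\,(1-d_{\rm TV}).$$
We use Lemma 5 with $N=S^{(\alpha_k)}$, $x^2=\gamma_k$ and $x'^2=\gamma_k'$.

For part 1, take $|\gamma_k-\gamma_k'|=n^{e(\alpha_k)}(\log n)^{-C'}$ with $C'$ large. By (21), $d_{\rm TV}\to0$.

For part 2, take the endpoints $\underline\gamma$ and $\overline\gamma$. Here $\alpha_k<\kappa$, so the first term of $\delta$ is polynomially small. If $e(\alpha_k)>0$, so is the second. In case (W), $\psi_j(0)=\mu^2/L_j$ is proportional to $\lambda_j=v/L_j$. Hence $|f_j(N)|\lesssim1/(ns_j)\le n^{-2H}$, and again $d_{\rm TV}\to0$. The midpoint of the interval gives the matching upper bound.

For part 3, we have $\kappa=2$ and $\Pi_n=|y|^2$. Take $\gamma_q'=\gamma_q+\delta_0$ with $\delta_0=(\log n)^{-C'}$, and use primes for statistics under $\gamma_q'$. Define $F''$ as $F'$, but from $T_j'^{\circ}-\delta_0\psi_j(2)$. Since $|\bar D_j(S^{(2)})-\psi_j(2)|\lesssim s_j$, the proof of Lemma 5 shows that the coordinates of $(F'',y')-(F,y)$ are $O(\delta_0)$ in $L^2$. It also shows that their conditional total variation distance is $\lessapprox\delta_0$, with probability $1-o(1)$. For a fixed linear map $\mathcal L$,
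$$T=\mathcal LF+\psi(2)|y|^2,\qquad T'=\mathcal LF''+\psi(2)(|y'|^2+\delta_0).$$
It remains to compare $(F,|y|^2)$ with $(F,|y|^2+\delta_0)$, given $\mathbf Z$.

By Lemma 2, adding to $y_1$ an independent uniform variable on $[0,\epsilon]$ changes the law of $(F,y)$ by $\lessapprox\epsilon$. Given the original $(F,y)$, the perturbed coordinate is uniform on an interval of length $\epsilon$. The density of its square is a sum of at most two functions, each equal to $1/(2\epsilon\sqrt u)$ on an interval and zero elsewhere. A shift by $\delta_0$ changes each of them by at most $2\sqrt{\delta_0}/\epsilon$ in $L^1$. With $\epsilon=\delta_0^{1/4}$, the total distance is $\lessapprox\delta_0^{1/4}$. This tends to zero for large $C'$. ∎

*Proof of Theorem 1, upper bound in part 1.* For $\alpha>0$, $\psi_j(\alpha)$ equals $\mu^2$ times the WV of $S^{(\alpha)}$, plus $O(1/L_j)$. Substituting $z=L_j\omega$ in the spectral integral gives
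$$\frac{\psi_j(\alpha)}{L_j^{\alpha-1}}\longrightarrow C_\alpha=\frac{8\mu^2}\pi\int_{\mathbb R}\sin^4(z/4)\,|z|^{-2-\alpha}dz>0.$$
For $\alpha=0$ we have $\psi_j(0)=\mu/L_j-\lambda_j$, with $\psi_1(0)=m(1)/2>0$. Moreover $L_1\lambda_1=v(1-\rho)$, while $L_j\lambda_j\to v(1+\rho)/(1-\rho)$. Thus $\psi(0)$ is proportional to $\lambda$ exactly when $\rho=0$.

Let $\mathcal A=\{\alpha_1,\dots,\alpha_q\}\cup\{2\}$, with $0$ removed if $\rho=0$. Then (1) is a linear model with columns $\lambda$ and $\psi(\alpha)$, $\alpha\in\mathcal A$, some of whose coefficients are random. Outside (W) and (R), the coefficient of $\psi(\alpha_k)$ is $\gamma_k$.

Call $\lambda$ and the columns with $\alpha\le1/2$ *low*, and the others *high*. The low columns are linearly independent sequences, and hence are independent on $j\le j_1$ for some fixed $j_1$. Use the rows $j\le j_1$ divided by $s_1$, and the rows $J_1,\dots,J_1+q$ divided by $s_{J_1}$. On $\mathcal G$ the errors in these rows are bounded in $L^2$. Multiply the low columns by $s_1$, and the high columns by $s_{J_1}L_{J_1}^{1-\alpha}$. In both cases the factor for $\psi(\alpha)$ is of order $n^{e(\alpha)}$.

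The rescaled design has four blocks.

- The low columns in the first rows form a fixed matrix of full column rank.
- The high columns in the last rows converge to the Vandermonde matrix $(C_\alpha2^{i(\alpha-1)})_{0\le i\le q,\,\alpha}$, which has full column rank.
- The high columns in the first rows are $O(L_*^{1/2-\alpha})=o(1)$.
- The low columns in the last rows are bounded.

Its smallest singular value is therefore bounded away from zero. Least squares, truncated to $[\underline\gamma,\overline\gamma]$, estimates $\gamma_k$ with risk $O(n^{e(\alpha_k)})+O(1/n)$. ∎

### A.6 Limit of the WAMORE Estimator

*Proof of Theorem 2.* Here $H=1/2$. Let $\bar\Lambda_n=\operatorname{tr}(\mathbf R\boldsymbol\Sigma_{\rm RW})/n$.

*Step 1: the residuals.* A noise of order 1 satisfies $\mathbb E(N_t-N_1)^2\lesssim\log n$. Hence $n^{-1/2}\varepsilon_{\lceil nu\rceil}$ converges in law to $\sqrt\gamma\,W$ in $L^2[0,1]$. By Lemma 1(a), $n^{-3/2}\mathbf X^{\rm T}(\mathbf D-\mu\mathbf I)\boldsymbol\varepsilon\to0$ in probability. The harmonic coefficient errors are $O_p(1)$.

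It follows that the slow coefficient errors divided by $\sqrt n$ converge to the projection coefficients of $\sqrt\gamma\,W$, jointly with $\Lambda_n/n\to\gamma Q$. The same argument for complete data, with the moment bound of Lemma 3, gives $\bar\Lambda_n/n\to\mathbb EQ>0$.

*Step 2: the minimiser.* The quantity $\nu_j(g,\theta)$ is the expected WV of masked complete-data residuals. We apply Lemma 3 to the data, and at $\hat{\boldsymbol\vartheta}$ to each of the two fitted components. Since $|\lambda_j(\hat{\boldsymbol\vartheta})-\lambda_j|\le O_p(n^{-1/2})/L_j$ and $\sum_j(1+L_j/s_j)^2\lesssim\sqrt n$, we obtain, in Euclidean norm and uniformly in $(g,\theta)$,
$$\Big(\frac{\hat\nu_j}{s_j}\Big)_j=g^*z+O_p(n^{1/4}),\qquad\Big(\frac{\nu_j(g,\theta)}{s_j}\Big)_j=gz+(1+g)O_p(n^{1/4}).$$
Here $g^*=\Lambda_n/\bar\Lambda_n$ and $z_j=\lambda_j\bar\Lambda_n/s_j$, so that $|z|\ge z_1\gtrsim\sqrt n$.

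Compare the objective at its minimiser with its value at $(g^*,\hat\theta)$. The assumption on the condition number gives
$$|\hat g-g^*|\,|z|\le o_p(\sqrt n)+(1+\hat g)O_p(n^{1/4}).$$
Since $g^*=O_p(1)$, we conclude that $\hat g-g^*\to0$ in probability.

*Step 3: the standard error.* The velocity row $w^{\rm T}$ of $(\mathbf X^{\rm T}\mathbf X)^{-1}\mathbf X^{\rm T}$ is a contrast with entries $O(1/n)$. By the Schur product theorem,
$$c\operatorname{diag}(\boldsymbol\Sigma)\preceq\operatorname{var}(\mathbf Z)\odot\boldsymbol\Sigma\preceq C\operatorname{diag}(\boldsymbol\Sigma),\tag{22}$$
locally uniformly in $\boldsymbol\vartheta$. The velocity entry of $\hat{\boldsymbol\Phi}$ is therefore $\hat g\,w^{\rm T}\boldsymbol\Sigma_{\rm RW}w+O_p(\log n)$. By Step 1 for complete data, $w^{\rm T}\boldsymbol\Sigma_{\rm RW}w/n$ tends to the variance of the corresponding projection coefficient of $W$. Since $Q>0$ almost surely, the joint limit follows.

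*Step 4: the weights.* For fixed $J'$ all $s_j$ have the same order, which gives the first sufficient condition. For the second it suffices to take $J'=J$, since principal submatrices and diagonals have no larger condition number. We may restrict $\tilde g$ to a compact subset of $(0,\infty)$ and $\hat{\boldsymbol\vartheta}$ to a neighbourhood of $\boldsymbol\vartheta$.

By (22), $\tilde{\boldsymbol\Sigma}=\hat{\mathbf m}\odot\boldsymbol\Sigma$ is the covariance of an admissible noise, so (11) gives $\hat V_{jj}\lesssim s_j^2$. Up to the factors $M_j/n\in[1/2,1]$ in its argument, the quadratic form of $\hat{\mathbf V}$ is $2\mathcal N(c)^2$, where
$$\mathcal N(c)=\Big\|\tilde{\boldsymbol\Sigma}^{1/2}\Big(\frac1n\sum_jc_j\mathbf B_j^{\rm T}\mathbf B_j\Big)\tilde{\boldsymbol\Sigma}^{1/2}\Big\|_F.$$
This seminorm is increasing in $\tilde{\boldsymbol\Sigma}$. Since $\tilde{\boldsymbol\Sigma}\succeq\hat\mu^2\tilde g\boldsymbol\Sigma_{\rm RW}$, Step 1 of Lemma 4 with $\mathbf Z\equiv1$ gives (15) with $\mathcal N(c)$ in place of $\tau$. By the triangle inequality, the restriction $c^{\rm f}$ of $c$ to $j\le J_1$ then satisfies $\mathcal N(c^{\rm f})\lessapprox\mathcal N(c)$.

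By (22), $\tilde{\boldsymbol\Sigma}$ also dominates a positive multiple of $\operatorname{diag}(1,\dots,n)$. The rows in $[n/4,n/2]$ thus give $\mathcal N(c^{\rm f})^2\gtrsim n^3\sum_{h\ge0}\chi(h)^2$. By (18), $|d_i|s_i\lessapprox\mathcal N(c)$ for $i<J_1$. The term $h=0$ gives $|\sum_{j\le J_1}c_j/L_j|\lessapprox\mathcal N(c)/s_1$. Using (19) with $\lambda_j'=\mathbb 1\{j\le J_1\}/L_j$, we obtain as before $\max_j|c_j|s_j\lessapprox\mathcal N(c)$. The condition number is therefore at most a power of $\log n$. ∎

*The integral in Remark 1.* Let $\bar W=W-\int_0^1W$ and $\phi(u)=\sqrt{12}(u-\frac12)$. Then $\zeta^2=10\langle\bar W,\phi\rangle^2$ and $Q=\|\bar W\|^2-\langle\bar W,\phi\rangle^2$. Rejection at critical value $z$ is the event
$$\langle\bar W,\phi\rangle^2-\varrho\|\bar W\|^2>0,\qquad\varrho=\frac{3z^2}{2+3z^2}.$$
In the cosine basis, $\bar W$ has variances $(\pi k)^{-2}$, and $\phi$ has squared coefficients $96(\pi k)^{-4}$ for odd $k$. The quadratic form has one positive eigenvalue. Its Fredholm determinant at $x^2/\varrho$ is $x^{-1}\sinh x\,\{1-\mathcal K(x)/\varrho\}$, where $\mathcal K(x)=1-12x^{-2}+24x^{-3}\tanh(x/2)$. Conditioning on the negative part and using the classical identity
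$$\mathbb P(\chi_1^2>w)=\frac1\pi\int_1^\infty\frac{e^{-uw/2}}{u\sqrt{u-1}}\,du$$
gives the rejection probability
$$\frac2\pi\int_{x_0}^\infty\frac{dx}{\sqrt{x\sinh x\,\{\mathcal K(x)/\varrho-1\}}},\qquad\mathcal K(x_0)=\varrho.$$
For $z=1.960$ and $z=2.576$ one finds $x_0\approx7.76$ and $x_0\approx10.29$, and the approximate values $0.088$ and $0.032$.

### A.7 Consistency of the Corrected Estimator

*Proof of Proposition 2.* The operation count is immediate for fixed $p$ and $j_0$. Expanding the square shows that
$$\check\nu_j=-\frac1{2M_j}\sum_{s,t}G_{st}Z_sZ_t(\check\varepsilon_s-\check\varepsilon_t)^2.\tag{23}$$

Since $\kappa\le2$, the increments of $\boldsymbol\varepsilon$ have a bounded spectral density. Given $\mathbf Z$, the normalised differences in Step 1 of the algorithm are obtained from these increments by a matrix with orthonormal rows. Their covariance thus has bounded operator norm. The normalised differences of $x=\mathbf X(\check{\boldsymbol\beta}-\boldsymbol\beta)$ are their projection on at most $p$ dimensions. Hence
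$$\mathcal E=\sum_i\frac{(x_{t_{i+1}}-x_{t_i})^2}{t_{i+1}-t_i}=O_p(1).$$
By Cauchy–Schwarz, $\sum_tZ_tZ_{t+h}(x_{t+h}-x_t)^2\le h^2\mathcal E$. A second application shows that replacing $\check{\boldsymbol\varepsilon}=\boldsymbol\varepsilon-x$ by $\boldsymbol\varepsilon$ changes (23) by $O_p(n^{-1/2})$ for fixed $j$.

After this replacement, (23) has mean $\sum_k\gamma_k\psi_j(\alpha_k)$. Its conditional variance given $\mathbf Z$ is $O(1/n)$, by the spectral bound. Its conditional mean has variance $O(1/n)$, by Lemma 1(a).

The sequences $\psi(\alpha_k)$ are linearly independent by the asymptotics in Appendix A.5, and hence are independent on $j\le j_0$ for large $j_0$. They are smooth in $\boldsymbol\vartheta$, so $\check{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(n^{-1/2})$. Finally, Steps 1 and 3 of the proof of Theorem 2, applied with a consistent random walk variance, give $t_n\xrightarrow{\mathcal D}\zeta$. ∎
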